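# Delimiting the Recency Heuristic: Exact Convergence Conditions for Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) methods usually give a state less credit for a TD error as the time between them grows. Daley, Machado, and White (2024) showed that this recency heuristic guarantees convergence and that violating it can cause divergence. Which violations are safe? Is the heuristic ever needed? We answer both questions for arbitrary bounded eligibility weights. We prove that: 1) online, on-policy TD converges in every ergodic environment, with tables or linear features, if and only if one scalar function has nonnegative real part on a circle and is positive at one point; 2) the same function gives the exact worst-case contraction rate and approximation error, improving the classical error bound for TD($\lambda$) at every $0<\lambda<1$; and 3) when backups may use outdated values, weights that start at one and tend to zero converge for every discount factor if and only if they obey the recency heuristic. In particular, every purely delayed eligibility curve diverges in some environment, while some inverted-U curves with arbitrarily late and high peaks always converge on-policy.

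## 1 Introduction

A reinforcement-learning agent must decide how to divide each prediction error among the states that preceded it. The usual rule is the *recency heuristic* (Sutton, 1984), under which older states receive less credit. TD($\lambda$) (Sutton, 1988) and $n$-step methods both follow it. Other rules are plausible. Klopf (1972) proposed an eligibility that rises before it falls, and Ralambomihanta et al. (2025) use curves of that shape to compensate for error signals that arrive late.

Daley et al. (2024) studied such alternatives in TD learning. They identified the recency heuristic with convex combinations of $n$-step returns, which are maximum-norm contractions. They also bounded the contraction modulus for general weights and found a two-state problem on which a delayed TD update diverges. Their condition is sufficient for convergence, but it does not decide what happens once their modulus reaches one.

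A different kind of condition comes from system identification. There, a *positive-real* transfer function ensures the convergence of certain recursive estimators (Ljung, 1977), and convergence can fail without it (Ljung et al., 1975). Solo (2010) brought this idea to TD learning, proving boundedness of a generalized TD($\lambda$) algorithm with constant step size under a positive-real condition.[^1] We know of no converse for TD learning, nor of exact worst-case guarantees for general eligibility weights.

This paper supplies both. We give a necessary and sufficient condition for the online algorithm to converge in every ergodic environment. When the condition fails, apart from one degenerate case, even the tabular algorithm diverges with probability one. We then determine the worst-case contraction rate and approximation error of every convergent method. Finally, we prove a converse to the guarantee of Daley et al. (2024): the recency heuristic becomes necessary when backups can read outdated values.

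[^1]: Our comparison with Solo (2010) rests on its published abstract. Its condition may coincide with the strict form of ours, and we claim no priority for the idea that positive realness is sufficient for stability.

## 2 Background

A fixed policy in a finite decision process induces a Markov reward process (MRP) with states $S_t$, bounded rewards $R_t$, transition matrix $P$, and expected-reward vector $r$. Given the past, the law of $(R_t,S_{t+1})$ depends only on $S_t$. We call the MRP *ergodic* if $P$ is irreducible and aperiodic. Its stationary distribution $\mu$ defines $D=\operatorname{diag}(\mu)$ and the inner product $\langle u,v\rangle_\mu=u^\top Dv$. For $\gamma\in(0,1)$, the value function is $v_\pi=(I-\gamma P)^{-1}r$.

**Linear Returns and the Recency Heuristic.** Let $V_t$ be the estimated value of $S_t$, and let $\delta_t=R_t+\gamma V_{t+1}-V_t$. A bounded real sequence $h=(h_n)_{n\ge0}$ defines the *linear return*

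$$\hat G_t=V_t+\sum_{n=0}^\infty h_n\gamma^n\delta_{t+n}.$$

All weight sequences in this paper are bounded. The expected return is given by the operator

$$Hv=v+\sum_{n=0}^\infty h_n(\gamma P)^n(r+\gamma Pv-v).$$

The *weak recency heuristic* requires $h_n\ge h_{n+1}\ge0$ for all $n$. The weight of the $n$-step return in $\hat G_t$ is $c_n=h_{n-1}-h_n$. The convergence test of Daley et al. (2024) is that the maximum-norm modulus

$$\beta=|1-h_0|+\sum_{n=1}^\infty|c_n|\gamma^n$$

be less than one. If $h_0=1$, the heuristic gives $\beta\le\gamma$.

**Online Learning with Linear Features.** Let $X$ be a feature matrix of full column rank, and let $x_t$ be the feature vector of $S_t$. The tabular case is $X=I$. The backward view of the linear return, which we call TD($h$), is

$$z_t=\sum_{n=0}^t h_n\gamma^n x_{t-n},\qquad w_{t+1}=w_t+\alpha_t\big(R_t+\gamma x_{t+1}^\top w_t-x_t^\top w_t\big)z_t.$$

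Taking $h_n=\lambda^n$ gives TD($\lambda$). The step sizes of TD($h$) are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The initial state is arbitrary.

## 3 Formalizing Admissible Credit Assignment

The modulus $\beta$ takes the absolute value of each $c_n$ separately, so it ignores cancellation between different $n$-step returns. To keep that information, we use the *transfer function*

$$F(\zeta)=(1-\zeta)\sum_{n=0}^\infty h_n\zeta^n=h_0-\sum_{n=1}^\infty c_n\zeta^n,$$

which is analytic for $|\zeta|<1$. Substituting $r=(I-\gamma P)v_\pi$ gives

$$Hv-v=-F(\gamma P)(v-v_\pi).$$

Similarly, the steady-state expected update of TD($h$) at a fixed $w$ is $b-Aw$, where

$$A=X^\top DF(\gamma P)X,\qquad b=X^\top DF(\gamma P)v_\pi. \tag{1}$$

**Definition 1 (Admissibility).** The weights $h$ are *admissible at $\gamma$* if

$$\operatorname{Re}F(\zeta)\ge0\ \text{ whenever }|\zeta|=\gamma,\qquad\text{and}\qquad F(\gamma)>0.$$

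Equivalently, $\sum_{n\ge1}c_n\gamma^n\cos n\theta\le h_0$ for all $\theta$, with strict inequality at $\theta=0$. The definition does not involve the environment or the features. It holds whenever $\beta<1$, because $|1-F|\le\beta$ on the circle.

## 4 What Happens When a Return Is Not Admissible?

Every point of the circle matters, because simple environments have eigenvalues arbitrarily close to it.

**Counterexample 1.** The *lazy cycle* has states $0,\dots,N-1$. It stays in place with probability $p$ and otherwise advances one step modulo $N$. For $0<p<1$ it is ergodic, with uniform $\mu$. Its transition matrix has the orthonormal eigenvectors $\chi_k(j)=e^{2\pi ikj/N}$, with eigenvalues $p+(1-p)e^{2\pi ik/N}$. The tabular matrix $A$ therefore has eigenvalues

$$\tfrac1N F\big(\gamma p+\gamma(1-p)e^{2\pi ik/N}\big).$$

Suppose that $\operatorname{Re}F<0$ somewhere on $|\zeta|=\gamma$. Roots of unity are dense and $F$ is continuous. Hence, for some $N$ and all small $p>0$, the matrix $A$ has an eigenvalue with negative real part.

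The counterexample of Daley et al. (2024) is the case $N=2$. They consider TD(0) delayed by $\tau$ steps, for which $F(\zeta)=\zeta^\tau(1-\zeta)$. Their parameters $\tau=1$, $\gamma=0.9$, $p=0.4$ give $F(-0.18)<0$.

They suggest that every positive delay diverges as $\gamma\to1$ and $p\to0$. On two states this cannot happen for even $\tau$, since both eigenvalues of $A$ are then positive when $p<1/2$. We show next that longer cycles do make every delay diverge, at every discount factor.

## 5 Only Admissible Returns Always Converge

Our main result concerns the sampled algorithm along a single trajectory. Let $\Lambda=(1+\gamma)\sum_n|h_n|\gamma^n$.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Tabular TD($h$) converges almost surely to $v_\pi$ for all ergodic MRPs, initializations, and step sizes if and only if $h$ is admissible at $\gamma$. More precisely:*

*(a) If $h$ is admissible, then for every ergodic MRP and every $X$, the matrix $A$ is invertible and $w_t\to w_*=A^{-1}b$ almost surely from every $w_0$. In the tabular case, $w_*=v_\pi$.*

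*(b) If $\operatorname{Re}F<0$ somewhere on $|\zeta|=\gamma$, there is a lazy cycle with zero rewards on which tabular TD($h$) diverges. For all step sizes with $\alpha_0\Lambda<1$ and Lebesgue-almost every $w_0$, we have $\|w_t\|\to\infty$ almost surely.*

*(c) In the remaining case, $F(\gamma)=0$. On the one-state MRP with zero reward, if $\alpha_0\Lambda<1$ and $w_0\ne0$, tabular TD($h$) converges to an incorrect value.*

*Proof.* See Appendix A.1. ∎

The restriction on $\alpha_0$ only prevents an early update from cancelling the error exactly. One consequence of the theorem is that any weights that always work with tables also always work with linear features.

The criterion also lets us describe the convergent eligibility curves directly.

**Proposition 2.**

*(a) If $h$ is admissible at $\gamma$, then $h_0>0$ and $\gamma^n|h_n-h_{n-1}|\le2h_0$ for all $n\ge1$. Every nonzero $h$ with $h_0\le0$ falls under Theorem 1(b), for every $\gamma$.*

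*(b) The weights are admissible at every $\gamma\in(0,1)$ if and only if $h_0>0$ and, for some probability measure $\nu$ on $[0,\pi]$,*

$$h_n=h_0\int\Big(1+2\sum_{k=1}^n\cos k\theta\Big)\,d\nu(\theta)\qquad\text{for all }n\ge0. \tag{2}$$

*In that case $|h_n|\le(2n+1)h_0$, and the constant $2n+1$ cannot be reduced.*

*(c) For $\lambda\in(0,1)$ and $a\ge0$, the weights $h_n=(1+an)\lambda^n$ are admissible at every $\gamma$ if and only if $a\le1+1/\lambda$.*

*Proof.* See Appendix A.2. ∎

Part (a) rules out all purely delayed methods, including delayed $\lambda$-returns. Part (b) parallels the characterization of Daley et al. (2024). Curves that obey the recency heuristic are mixtures of rectangular windows, whereas curves that always converge are mixtures of Dirichlet kernels.

Part (c) gives convergent inverted-U curves. As $\lambda\to1$, the peak of $(2n+1)\lambda^n$ becomes arbitrarily late and arbitrarily high. For $\lambda=0.9$, the curve climbs from $h_0=1$ to $h_9\approx7.36$. At $\gamma=0.99$ it has $\beta>5$, yet it converges in every ergodic MRP. This family needs only two traces, both initialized to zero:

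$$y_t=\gamma\lambda y_{t-1}+x_t,\qquad z_t=\gamma\lambda(z_{t-1}+ay_{t-1})+x_t.$$

## 6 How Fast and How Accurate Are Admissible Returns?

The modulus $\beta$ is also used to measure speed and bias, so we need a replacement for it. Define

$$\rho(\alpha)=\max_{|\zeta|=\gamma}|1-\alpha F(\zeta)|,\qquad \rho_*=\inf_{\alpha\ge0}\rho(\alpha)\le1.$$

We have $\rho_*<1$ exactly when $\operatorname{Re}F>0$ on the whole circle. This follows from $|1-\alpha F|^2=1-2\alpha\operatorname{Re}F+\alpha^2|F|^2$ and compactness.

For admissible weights, define the *worst-case approximation factor*

$$K=\sup\frac{\|Xw_*-v_\pi\|_\mu}{\min_w\|Xw-v_\pi\|_\mu}.$$

The supremum is over all ergodic MRPs and feature matrices for which the denominator is nonzero.

**Theorem 3.**

*(a) The expected update $v\mapsto v+\alpha(Hv-v)$ has linear part $I-\alpha F(\gamma P)$. Over all ergodic MRPs, the supremum of its $\mu$-norm and the supremum of its spectral radius both equal $\rho(\alpha)$.*

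*(b) For admissible weights,*

$$K=\frac1{\sqrt{1-\rho_*^2}},$$

*with $K=\infty$ if $\rho_*=1$. Lazy cycles with a single feature approach this supremum.*

*(c) For TD($\lambda$) with $\lambda\in[0,1]$,*

$$\rho_*=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\qquad K=\frac{1-\gamma^2\lambda}{\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}.$$

*Proof.* See Appendix A.3. ∎

We always have $\rho_*\le\rho(1)\le\beta$. Because part (a) also determines the spectral radius, no other choice of norm gives a better worst-case modulus.

The contraction argument of Tsitsiklis and Van Roy (1997), in its Pythagorean form, gives $K\le(1-\beta^2)^{-1/2}$. For TD($\lambda$) it uses $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$. Yu and Bertsekas (2010) and Mou et al. (2020, 2021) refine this bound using information about the particular problem, and Mou et al. (2020) establish its minimax optimality for one-step samples.

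Part (c) shows that the classical bound is not tight, even in the worst case, for any $0<\lambda<1$. At $\gamma=0.99$ and $\lambda=0.9$ it gives $2.39$, while the exact value is $1.84$. The ratio between the two tends to $\sqrt{1+\lambda}$ as $\gamma\to1$.

## 7 Is the Recency Heuristic Ever Necessary?

So far, every backup has used current estimates. Parallel learners and methods that cache their targets (e.g., Daley and Amato, 2019) use older ones. We study this with the noise-free form of the asynchronous model of Tsitsiklis (1994).

Normalize $h_0=1$. At step $k$, a single state $s_k$ is updated by

$$v_{k+1}(s_k)=(1-\alpha_k)v_k(s_k)+\alpha_k(H\tilde v_k)(s_k),\qquad \tilde v_k(s)=v_{\tau_k(s)}(s). \tag{3}$$

A *schedule* specifies the states $s_k$, the step sizes $\alpha_k\in(0,1]$, and the read times $\tau_k(s)\le k$. It must satisfy $\sum_k\alpha_k^2<\infty$. For every state $s$, it must also satisfy $\sum_{k:s_k=s}\alpha_k=\infty$ and $\tau_k(s)\to\infty$. Delays need not be bounded.

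**Theorem 4.** *Let $h_0=1$.*

*(a) If $\beta<1$, then Eq. (3) converges to $v_\pi$ for every MRP, initialization, and schedule.*

*(b) If $\beta>1$, there is an ergodic MRP on which, for almost every initialization, some schedule makes the iterates unbounded.*

*(c) Suppose that $h_n\to0$. Then Eq. (3) converges to $v_\pi$ for all $\gamma\in(0,1)$, ergodic MRPs, initializations, and schedules if and only if $h$ satisfies the weak recency heuristic.*

*Proof.* See Appendix A.4. ∎

Part (a) is the standard contraction argument and is included for completeness. Part (b) adapts the idea of Chazan and Miranker (1969), who used delays to align the signs in a linear iteration. Together they show that $\beta$ measures robustness to outdated values. The inverted-U example of Section 5 always converges online, but it can diverge in this model. Table 1 summarizes the conditions.

| Condition | Guarantee in every ergodic MRP |
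|---|---|
| Weak recency | Convergence with outdated values at every $\gamma$ |
| $\beta<1$ | Convergence with outdated values at the given $\gamma$ |
| $\rho_*<1$ | Online convergence with a uniformly bounded approximation factor |
| Admissible | Online convergence |

*Table 1: Conditions on weights with $h_0=1$. Each condition implies those below it.*

## 8 Replay and Off-Policy Learning

Tabular backups are often sampled from a fixed distribution other than $\mu$. Their expected update is then $-D'F(\gamma P)(v-v_\pi)$ for a positive diagonal matrix $D'$. The same expression arises off-policy when each TD error carries its full product of importance-sampling ratios. For such weights, the sufficient condition of Daley et al. (2023) reduces to the weak recency heuristic. Admissibility is again the exact condition for stability of the expected update.

**Proposition 5.** *The weights are admissible at $\gamma$ if and only if all eigenvalues of $D'F(\gamma P)$ have positive real part for every ergodic $P$ and every positive diagonal $D'$.*

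*Proof.* See Appendix A.5. ∎

## 9 Conclusion

On-policy TD learning tolerates large violations of the recency heuristic. It requires positive immediate credit, and admissibility specifies exactly which curves may follow. The transfer function that decides convergence also determines the worst-case speed and accuracy. The heuristic itself is needed for a stronger property: convergence at every discount factor when values may be outdated.

Several cases remain open. We have not treated undiscounted problems, control, or the boundary $\beta=1$ in Theorem 4 at a fixed discount factor. Nor have we characterized convergence when the update order is adversarial but all values are current. Whether admissible non-recent curves learn faster in particular environments is a separate question, which can now be studied with a convergence guarantee in place.

## References

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

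D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and Its Applications*, 2:199–222, 1969.

B. Daley and C. Amato. Reconciling λ-returns with experience replay. In *NeurIPS*, 2019.

B. Daley, M. White, C. Amato, and M. C. Machado. Trajectory-aware eligibility traces for off-policy reinforcement learning. In *ICML*, 2023.

B. Daley, M. C. Machado, and M. White. Demystifying the recency heuristic in temporal-difference learning. In *RLC*, 2024. arXiv:2406.12284.

P. L. Duren. *Univalent Functions*. Springer, 1983.

K. E. Gustafson and D. K. M. Rao. *Numerical Range*. Springer, 1997.

A. H. Klopf. Brain function and adaptive systems: A heterostatic theory. Technical report, Air Force Cambridge Research Laboratories, 1972.

L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22(4):539–551, 1977.

L. Ljung, T. Söderström, and I. Gustavsson. Counterexamples to general convergence of a commonly used recursive identification method. *IEEE Transactions on Automatic Control*, 20(5):643–652, 1975.

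W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.

T. R. Ralambomihanta, I. Anokhin, R. Pogodin, S. Ebrahimi Kahou, J. Cornford, and B. A. Richards. Learning from the past with cascading eligibility traces. arXiv:2506.14598, 2025.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

V. Solo. Second order fluctuations of TD(λ) and a positive real condition. In *IEEE Conference on Decision and Control*, 2010. doi:10.1109/CDC.2010.5717655.

R. S. Sutton. *Temporal Credit Assignment in Reinforcement Learning*. PhD thesis, University of Massachusetts Amherst, 1984.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

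J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten*, 4:258–281, 1951.

H. Yu and D. P. Bertsekas. Error bounds for approximations from projected linear equations. *Mathematics of Operations Research*, 35(2):306–329, 2010.

## A Proofs

Write $f(\theta)=F(\gamma e^{i\theta})$. This function is real analytic and periodic, and $f(-\theta)=\overline{f(\theta)}$. We use three classical results.

- **Herglotz representation** (see Duren, 1983). A function $g$, analytic in the unit disk with $g(0)=1$, has nonnegative real part if and only if $g(\zeta)=\int\frac{1+\zeta e^{-i\theta}}{1-\zeta e^{-i\theta}}\,d\nu(\theta)$ for a probability measure $\nu$ on the circle.
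- **Von Neumann's inequality** (von Neumann, 1951). If $T$ is a Hilbert-space operator with $\|T\|\le1$ and $g$ is analytic near the closed unit disk, then $\|g(T)\|\le\max_{|\zeta|=1}|g(\zeta)|$.
- **Minimax theorem** (Sion, 1958). Let $g(\alpha,\nu)$ be continuous and convex in $\alpha$ on a convex set, and continuous and concave in $\nu$ on a compact convex set. Then $\inf_\alpha\max_\nu g=\max_\nu\inf_\alpha g$.

### A.1 Proof of Theorem 1

We first show that admissibility makes the expected update stable.

**Lemma 6.** *If $h$ is admissible and $P$ is ergodic, then $\langle v,F(\gamma P)v\rangle_\mu>0$ for every real $v\ne0$.*

*Proof.* Write $v=\bar v\mathbf 1+u$ with $\bar v=\mu^\top v$. The stationary process $u(S_t)$ has autocovariances $\psi_n=\langle u,P^{|n|}u\rangle_\mu$, which decay geometrically. Its spectral density

$$\sigma(\theta)=\sum_{n\in\mathbb Z}\psi_ne^{in\theta}=\lim_{T\to\infty}\frac1T\,\mathbb E_\mu\Big|\sum_{t<T}u(S_t)e^{it\theta}\Big|^2$$

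is therefore continuous and nonnegative, with mean $\|u\|_\mu^2$. For $n\ge0$,

$$\langle v,P^nv\rangle_\mu=\bar v^2+\frac1{2\pi}\int_{-\pi}^{\pi}\cos(n\theta)\,\sigma(\theta)\,d\theta.$$

Summing against the absolutely summable coefficients of $F(\gamma\zeta)$ gives

$$\langle v,F(\gamma P)v\rangle_\mu=F(\gamma)\bar v^2+\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}f(\theta)\,\sigma(\theta)\,d\theta.$$

Both terms are nonnegative, and the first is positive if $\bar v\ne0$. The function $\operatorname{Re}f$ is real analytic and positive at $0$, so it has finitely many zeros in a period. Hence the second term is positive if $u\ne0$. ∎

The next lemma transfers both stability and instability to the sampled algorithm. It uses the standard Poisson-equation technique (Benveniste et al., 1990). We give the details because a general trace depends on the entire history. Let $A_t=z_t(x_t-\gamma x_{t+1})^\top$ and $b_t=z_tR_t$.

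**Lemma 7.** *Consider TD($h$) on an ergodic MRP, with $A$ and $b$ as in Eq. (1).*

*(i) If every eigenvalue of $A$ has positive real part, then $w_t\to A^{-1}b$ almost surely.*

*(ii) Suppose that the rewards are zero, every $I-\alpha_tA_t$ is invertible, and $A$ has an eigenvalue with negative real part. Then, for almost every $w_0$, we have $\|w_t\|\to\infty$ almost surely.*

*Proof.* Set

$$B_t=\begin{pmatrix}A_t&-b_t\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}A&-b\\0&0\end{pmatrix}.$$

The matrices $B_t$ are uniformly bounded. Each update multiplies the column vector $(w_t,1)$ by $I-\alpha_tB_t$.

*Step 1: the series $\sum_t\alpha_t(B_t-B)$ converges almost surely.* Let $\mathcal F_t$ be generated by $S_0,R_0,\dots,R_{t-1},S_t$. Choose $q\in[\gamma,1)$ such that $P^n(s,s')-\mu(s')=O(q^n)$.

For $k\ge t$, the matrix $B_k$ is a sum over lags $0\le n\le k$. The term at lag $n$ is $h_n\gamma^n$ times a uniformly bounded function of $(S_{k-n},S_k,R_k,S_{k+1})$. The matrix $B$ is the sum of the stationary expectations of these terms over all $n\ge0$.

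For $n\le k-t$, the Markov property shows that the conditional expectation of the term given $\mathcal F_t$ differs from its stationary expectation by $O(\gamma^nq^{k-n-t})$. The remaining lags contribute $O(\gamma^{k-t})$ in total. Thus, with a deterministic constant,

$$\mathbb E[B_k-B\mid\mathcal F_t]=O\big((k-t+1)q^{k-t}\big).$$

It follows that $U_t=\sum_{k\ge t}\mathbb E[B_k-B\mid\mathcal F_t]$ is uniformly bounded. Moreover,

$$M_{t+1}=B_t-B+U_{t+1}-U_t$$

is a bounded martingale difference. The series $\sum_t\alpha_tM_{t+1}$ converges almost surely because $\sum_t\alpha_t^2<\infty$. The series $\sum_t\alpha_t(U_t-U_{t+1})$ converges by Dirichlet's test. Adding them proves the claim.

For the rest of the proof, fix a trajectory on which the series converges. Its tails $E_t=\sum_{j\ge t}\alpha_j(B_j-B)$ tend to zero.

*Step 2: products over blocks approach matrix exponentials.* Let $t_0=0$, and let $t_{k+1}$ be the first $t$ with $\sum_{j=t_k}^{t-1}\alpha_j\ge1$. These block sums are at most $1+\alpha_0$ and tend to $1$. Hence products of consecutive factors $I-\alpha_jB_j$, or $I-\alpha_jB$, within a block are uniformly bounded.

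For $t_k\le t\le t_{k+1}$, define

$$Y_t=(I-\alpha_{t-1}B_{t-1})\cdots(I-\alpha_{t_k}B_{t_k}),\qquad \ell_t=\sum_{j=t_k}^{t-1}\alpha_j,\qquad Z_t=(I-E_t)Y_t.$$

Using $\alpha_tB_t=\alpha_tB+E_t-E_{t+1}$, we obtain

$$Z_{t+1}=(I-\alpha_tB)Z_t+\alpha_t(E_{t+1}B_t-BE_t)Y_t.$$

Let $\varepsilon_k=\sup_{t\ge t_k}\|E_t\|$. Unrolling the recursion from $Z_{t_k}=I-E_{t_k}$ gives, uniformly in the block,

$$Y_t=\prod_{j=t_k}^{t-1}(I-\alpha_jB)+O(\varepsilon_k)=e^{-\ell_tB}+O(\varepsilon_k+\alpha_{t_k}). \tag{4}$$

*Step 3: convergence.* In case (i), let $w_*=A^{-1}b$. The matrix $B$ annihilates $(w_*,1)$, so Eq. (4) gives

$$w_t-w_*=\big(e^{-\ell_tA}+o(1)\big)(w_{t_k}-w_*)+o(1)$$

uniformly in the block as $k\to\infty$. The spectral radius of $e^{-A}$ is below one, so $e^{-A}$ is a strict contraction in some norm. Taking $t=t_{k+1}$ shows that $w_{t_k}\to w_*$. The same display then gives $w_t\to w_*$.

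*Step 4: divergence.* In case (ii), we have $w_t=\Phi_tw_0$ for invertible matrices $\Phi_t$ that do not depend on $w_0$. By Eq. (4), $\Phi_{t_{k+1}}=Q_k\Phi_{t_k}$ with $Q_k\to e^{-A}$.

Split the space into the real invariant subspaces $W_+$ and $W_0$ of $e^{-A}$, corresponding to eigenvalues of modulus greater than one and at most one. By assumption, $W_+\ne\{0\}$. For a sufficiently small $\eta>0$, there are norms on these subspaces such that

$$|e^{-A}u|\ge(1+4\eta)|u|\quad(u\in W_+),\qquad |e^{-A}y|\le(1+\eta)|y|\quad(y\in W_0).$$

Give the whole space the norm $|u+y|=\max(|u|,|y|)$. For large $k$, the induced norm of $Q_k-e^{-A}$ is at most $\eta$. If $|u|\ge|y|$, the components of $Q_k(u+y)=u'+y'$ then satisfy

$$|u'|\ge(1+3\eta)|u|,\qquad |y'|\le(1+2\eta)|u|.$$

So the cone $|u|\ge|y|$ is preserved, and its nonzero vectors grow geometrically. Since every $\Phi_t$ is invertible, $\|\Phi_{t_k}\|_2\ge c(1+3\eta)^k$ for some $c>0$.

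Let $\xi_k$ be a leading right singular vector of $\Phi_{t_k}$ with unit length. Then

$$\|w_{t_k}\|_2\ge\|\Phi_{t_k}\|_2\,|\xi_k^\top w_0|.$$

In any fixed ball, the set of $w_0$ with $|\xi_k^\top w_0|<k^{-2}$ has volume $O(k^{-2})$. By the Borel–Cantelli lemma, $\|w_{t_k}\|\to\infty$ for almost every $w_0$.

Products within a block are bounded, so $\|w_{t_{k+1}}\|$ is at most a constant times $\|w_t\|$ for $t_k\le t\le t_{k+1}$. Hence $\|w_t\|\to\infty$. Fubini's theorem exchanges the quantifiers over trajectories and initializations. ∎

We can now prove the three parts of the theorem.

**(a)** Lemma 6 and the full rank of $X$ give $w^\top Aw>0$ for all real $w\ne0$. Every eigenvalue of $A$ thus has positive real part, and Lemma 7(i) applies. If $X=I$, then $b=Av_\pi$.

**(b)** Take the lazy cycle from Counterexample 1 with zero rewards. In the tabular case $\|A_t\|_2\le\Lambda$, so $\alpha_0\Lambda<1$ makes every $I-\alpha_tA_t$ invertible. Lemma 7(ii) applies.

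**(c)** On the one-state MRP, $v_\pi=0$ and

$$w_{t+1}=\Big(1-\alpha_t(1-\gamma)\sum_{n=0}^th_n\gamma^n\Big)w_t.$$

Since $F(\gamma)=0$, the inner sum is $O(\gamma^t)$. All the factors are positive, so their product has a positive limit. Therefore $w_t$ has a nonzero limit. ∎

### A.2 Proof of Proposition 2

**(a)** The Fourier coefficients of $\operatorname{Re}f$ are

$$h_0=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}f(\theta)\,d\theta,\qquad \gamma^n(h_n-h_{n-1})=\frac1\pi\int_{-\pi}^\pi\operatorname{Re}f(\theta)\cos n\theta\,d\theta.$$

If $\operatorname{Re}f\ge0$, these give $\gamma^n|h_n-h_{n-1}|\le2h_0$. In that case either $h_0>0$ or $h$ is identically zero. Both claims follow.

**(b)** Admissibility at every $\gamma$ gives $h_0>0$ and $\operatorname{Re}F\ge0$ in the unit disk. Apply the Herglotz representation to $F/h_0$. Comparing the real parts of the coefficients yields

$$h_k-h_{k-1}=2h_0\int\cos k\theta\,d\nu(\theta).$$

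Folding $\nu$ onto $[0,\pi]$ and summing over $k$ gives Eq. (2).

Conversely, assume Eq. (2) and symmetrize $\nu$ on the circle. Then $F/h_0$ has the Herglotz form. Its real part is an average of Poisson kernels, so it is positive throughout the open disk.

The bound $|h_n|\le(2n+1)h_0$ is immediate from Eq. (2). Its sharpness follows from part (c) with $a=2$ and $\lambda\to1$.

**(c)** Put $\kappa=(a-1)\lambda\ge-\lambda$. Summing the series gives

$$F(\zeta)=\frac{(1-\zeta)(1+\kappa\zeta)}{(1-\lambda\zeta)^2}.$$

This function is analytic near the closed unit disk, and $F(0)=1$. By continuity and the minimum principle, admissibility at every $\gamma$ is equivalent to $\operatorname{Re}F\ge0$ on the unit circle. Direct expansion gives

$$|1-\lambda e^{i\theta}|^4\operatorname{Re}F(e^{i\theta})=(1-\cos\theta)\Big[(1-\kappa)(1+\lambda)^2+2(\kappa-\lambda^2)(1+\cos\theta)\Big].$$

The bracket is affine in $\cos\theta$, so it suffices to check its endpoints. At $\cos\theta=1$ it equals

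$$(1-\lambda)\big[(3+\lambda)\kappa+1+3\lambda\big]\ge(1-\lambda)(1-\lambda^2)>0.$$

At $\cos\theta=-1$ it equals $(1-\kappa)(1+\lambda)^2$. The condition is therefore $\kappa\le1$, which is $a\le1+1/\lambda$. ∎

### A.3 Proof of Theorem 3

**(a)** Jensen's inequality and stationarity give $\|P\|_\mu\le1$. By von Neumann's inequality, $\|I-\alpha F(\gamma P)\|_\mu\le\rho(\alpha)$. The eigenvalues of lazy cycles approach every point of the unit circle, so the supremum of the spectral radius is at least $\rho(\alpha)$. The spectral radius never exceeds the norm, which proves both equalities.

**(b)** *Upper bound.* Let $\Pi$ be the $\mu$-orthogonal projection onto the column space of $X$, and let $e=Xw_*-v_\pi$. The equation $Aw_*=b$ says that $\Pi F(\gamma P)e=0$. For every $\alpha\ge0$, part (a) then gives

$$\|\Pi e\|_\mu=\|\Pi(I-\alpha F(\gamma P))e\|_\mu\le\rho(\alpha)\|e\|_\mu.$$

Taking the infimum over $\alpha$ and applying the Pythagorean theorem,

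$$\|e\|_\mu^2\le\rho_*^2\|e\|_\mu^2+\|v_\pi-\Pi v_\pi\|_\mu^2.$$

Thus $K\le(1-\rho_*^2)^{-1/2}$.

*Lower bound.* The argument relates the best step size to the largest angle through which an operator turns a vector, as in Gustafson's min-max theorem (see Gustafson and Rao, 1997). For a probability measure $\nu$ on $[0,\pi]$, let

$$m_1=\int\operatorname{Re}f\,d\nu,\qquad m_2=\int|f|^2\,d\nu.$$

We first show that

$$K^2\ge m_2/m_1^2\qquad\text{whenever }m_1>0. \tag{5}$$

By continuity of $f$, it suffices to treat measures with masses $\nu_k$ at the points $2\pi k/N$, where $0<k<N/2$. Every instance has ratio at least one, so we may also assume $m_2>m_1^2$.

On the lazy cycle with $N$ states, take the single feature

$$x=\sum_k\sqrt{\nu_k/2}\,(\chi_k+\chi_{-k}).$$

This vector is real and has $\|x\|_\mu=1$. Put $G=F(\gamma P)$, $\tilde m_1=\langle x,Gx\rangle_\mu$, and $\tilde m_2=\|G^\top x\|_\mu^2$. The $\chi_k$ are orthonormal eigenvectors of $G$, so $\tilde m_1\to m_1$ and $\tilde m_2\to m_2$ as $p\to0$.

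For small $p>0$, choose the rewards $r=(I-\gamma P)v_\pi$ with

$$v_\pi=G^\top x-\tilde m_1x.$$

Since $\mu$ is uniform, $G^\top$ is the adjoint of $G$. Hence $v_\pi$ is orthogonal to $x$, and the best squared error is $\|v_\pi\|_\mu^2=\tilde m_2-\tilde m_1^2>0$. Equation (1) gives

$$A=\tilde m_1,\qquad b=\langle G^\top x,v_\pi\rangle_\mu=\|v_\pi\|_\mu^2.$$

Therefore

$$\frac{\|xw_*-v_\pi\|_\mu^2}{\|v_\pi\|_\mu^2}=1+\frac{\|v_\pi\|_\mu^2}{\tilde m_1^2}=\frac{\tilde m_2}{\tilde m_1^2}.$$

Letting $p\to0$ proves Eq. (5). It remains to choose $\nu$, and there are two cases.

First suppose that $\operatorname{Re}f>0$ everywhere. The probability measures on $[0,\pi]$ form a weakly compact convex set, so the minimax theorem gives

$$\rho_*^2=\inf_{\alpha\ge0}\max_\nu\int|1-\alpha f|^2\,d\nu=\max_\nu\inf_{\alpha\ge0}\big(1-2\alpha m_1+\alpha^2m_2\big)=\max_\nu\Big(1-\frac{m_1^2}{m_2}\Big).$$

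A maximizing measure in Eq. (5) yields $K^2\ge1/(1-\rho_*^2)$.

Now suppose that $\operatorname{Re}f(\theta_0)=0$ for some $\theta_0\in[0,\pi]$, so that $\rho_*=1$. The zeros of $\operatorname{Re}f$ are isolated. By Eq. (5) applied to point masses, it suffices to show that $|f|/\operatorname{Re}f\to\infty$ as $\theta\to\theta_0$. This is clear if $f(\theta_0)\ne0$.

Otherwise, $F$ has a zero of some order $j\ge1$ at $\zeta_0=\gamma e^{i\theta_0}$. The directions from $\zeta_0$ into the disk $|\zeta|<\gamma$ fill an open angle of size $\pi$. If $j\ge2$, the leading term of $F$ would have negative real part along one of them. This is impossible, since $\operatorname{Re}F\ge0$ in that disk by the minimum principle.

The zero is therefore simple, and $|f(\theta)|\ge c|\theta-\theta_0|$ near $\theta_0$ for some $c>0$. Meanwhile $\operatorname{Re}f(\theta)=O((\theta-\theta_0)^2)$, because $\theta_0$ minimizes $\operatorname{Re}f$. Hence $K=\infty$.

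**(c)** For $\lambda=1$, we have $F=1$ and $\rho_*=0$. For $\lambda<1$, the function $F(\zeta)=(1-\zeta)/(1-\lambda\zeta)$ is a Möbius map with real coefficients. It sends $|\zeta|=\gamma$ to the circle with diameter $[l,u]$, where

$$l=\frac{1-\gamma}{1-\gamma\lambda},\qquad u=\frac{1+\gamma}{1+\gamma\lambda}.$$

Thus $\rho(\alpha)=|1-\alpha(u+l)/2|+\alpha(u-l)/2$. The minimum occurs at $\alpha=2/(u+l)$ and equals

$$\frac{u-l}{u+l}=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.$$

The formula for $K$ follows from part (b) and the identity

$$(1-\gamma^2\lambda)^2-\gamma^2(1-\lambda)^2=(1-\gamma^2)(1-\gamma^2\lambda^2).\qquad∎$$

### A.4 Proof of Theorem 4

Let $C=\sum_{n\ge1}c_n(\gamma P)^n$. Since $h_0=1$, we have $Hv-v_\pi=C(v-v_\pi)$ and $\|C\|_\infty\le\beta$.

**(a)** By induction, $\|v_k-v_\pi\|_\infty\le\|v_0-v_\pi\|_\infty$. Let $L=\limsup_k\|v_k-v_\pi\|_\infty$ and fix $\eta>0$. Because the read times tend to infinity, every sufficiently late target has error at most $\beta(L+\eta)$. The step sizes at each state sum to infinity, so $L\le\beta(L+\eta)$. Letting $\eta\to0$ gives $L=0$.

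**(b)** On a lazy cycle, $C$ is circulant, so its absolute row sums share a common value $\beta'$. When $p=0$, the terms with $1\le n<N$ occupy distinct entries of each row. Hence

$$\beta'\ge\sum_{n<N}|c_n|\gamma^n-\sum_{n\ge N}|c_n|\gamma^n,$$

which exceeds one for large $N$. By continuity, $\beta'>1$ for some $p>0$ as well. Fix this MRP with zero rewards. Choose $\eta>0$ with $\beta'-2\eta>1$, and set $\alpha_k=1/(k+1)$.

The circulant matrix $C-I$ is nonzero because $\beta'>1$, so each of its rows is nonzero. Almost every $v_0$ therefore satisfies $(Cv_0)(s)\ne v_0(s)$ for all $s$.

We build the schedule in rounds. In round zero, update each state once while reading $v_0$. Every state has then held two distinct values.

Suppose that, in the previous round, every state held a high value and a low value separated by at least $g>0$. In the next round, treat each state $s$ in turn as follows.

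1. Form $v^+$ by reading the high value of $s'$ when $C(s,s')\ge0$ and its low value otherwise. Form $v^-$ by making the opposite choices. Then $(Cv^+)(s)-(Cv^-)(s)\ge\beta'g$.
2. Update $s$ repeatedly while reading $v^+$. Stop when its value is within $\eta g$ of $(Cv^+)(s)$ and the step sizes used sum to at least one.
3. Do the same while reading $v^-$.

Each phase ends after finitely many steps, because its target is constant and $\sum_k\alpha_k=\infty$. During this round, every state holds two values separated by at least $(\beta'-2\eta)g$. The gaps thus grow geometrically, and the iterates are unbounded.

Each round after round zero reads only values from the preceding round, and it gives every state a total step size of at least one. The schedule is therefore valid.

**(c)** The heuristic gives $\beta\le\gamma<1$, so part (a) applies. Conversely, convergence at every $\gamma$ implies $\sum_n|c_n|\gamma^n\le1$ for all $\gamma<1$ by part (b). Hence $\sum_n|c_n|\le1$. Since $h_n\to0$, we also have $\sum_nc_n=1$. This forces $c_n\ge0$ for every $n$, so $h$ is nonincreasing with limit zero. ∎

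### A.5 Proof of Proposition 5

Suppose that $h$ is admissible and $D'F(\gamma P)y=\xi y$ for a complex vector $y\ne0$. Multiplying on the left by $y^*D(D')^{-1}$ gives

$$y^*DF(\gamma P)y=\xi\,y^*D(D')^{-1}y.$$

The left side has positive real part, by Lemma 6 applied to the real and imaginary parts of $y$. The factor $y^*D(D')^{-1}y$ is positive. Hence $\operatorname{Re}\xi>0$.

If $h$ is not admissible, take $D'=D$. Either Counterexample 1 gives an eigenvalue with negative real part, or $F(\gamma)=0$ and the one-state MRP gives the eigenvalue zero. ∎
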